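\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\AAA}{\mathsf{A}}
\newcommand{\WW}{\mathsf{W}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\TT}{\mathcal{T}_\alpha}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rn}{\mathbb{R}^n}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{Identifying sources and sinks with weighted sparsity regularization: a proof by completing the square}
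\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elvetun and Nielsen found two criteria under which weighted sparsity regularization recovers the positions and signs of a collection of sources and sinks. Their main theorem gives a formula for a regularized solution and states that this solution is unique exactly when the forward matrix is injective on the true support. We prove the whole theorem by completing a square. Up to a constant, the cost functional becomes a sum of two non-negative terms, and its minimizers are their common zeros. No subgradients, optimality conditions, convexity arguments or external uniqueness theorems are needed. The corresponding results for basis pursuit follow in a few more lines.
\end{abstract}

\noindent {\bf 2020 Mathematics Subject Classification:} 35R30, 65F22, 90C25. \\

\noindent {\bf Keywords:} Inverse source problems, sparsity regularization, LASSO, dual certificate, uniqueness.

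\section{Introduction}
Suppose that a potential $u$ satisfies
\begin{equation}\label{eq:pde}
 -\nabla\cdot\sigma\nabla u=f \ \text{ in } \Omega, \qquad
 \mathbf{n}\cdot\sigma\nabla u=0 \ \text{ on } \partial\Omega, \qquad
 \int_{\partial\Omega}u=0,
\end{equation}
and that the sources ($f>0$) and sinks ($f<0$) are to be located from the values of $u$ on $\partial\Omega$. Ordinary $\ell_1$-regularization tends to place them near the boundary, whatever their true depth. Elvetun and Nielsen \cite{EN} counteract this bias with weights introduced in \cite{EN21}. Their main result, \cite[Theorem 4.6]{EN}, guarantees recovery whenever a small linear system has a solution which passes a componentwise test. It is restated in full as Theorem \ref{thm:main} below. When the forward matrix is injective on the true support, the test is a weighted form of the one due to Fuchs \cite{Fuchs}.

The proof in \cite{EN} establishes minimality with subdifferential calculus, which is also the tool used for a single source in the later paper \cite{ENS}. Uniqueness is obtained, after a change of variables, from a theorem of Zhang, Yin and Cheng \cite{ZYC}. That theorem is in turn proved by showing that all minimizers have the same image, reducing to a basis pursuit problem, and analyzing uniqueness for the latter.

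The shortest route that we know of in the literature goes through Tibshirani's description of the LASSO solution set \cite[section 2.1]{Tib}. It has four steps:
\begin{enumerate}
\item Characterize the minimizers by the subgradient (KKT) conditions, and check these for the proposed solution.
\item Show, by strict convexity, that all minimizers have the same image.
\item Apply the KKT conditions to an arbitrary minimizer to restrict its support and signs.
\item Decide whether the resulting set has more than one point.
\end{enumerate}
We replace the first three steps by the expansion of one square and the inequality $pt\le w|t|$ for $|p|\le w$. The fourth step remains and takes three lines. Nothing is quoted beyond the basic properties of an orthogonal projection.

The ingredients have a history. Lemma \ref{lem}(a) is the usual dual certificate estimate for basis pursuit, see \cite{Fuchs,ZYC} and \cite[appendix A]{EN}, and perturbations like the one in Lemma \ref{lem}(b) appear in \cite{EN,ZYC}. The identity \eqref{eq:square} is an instance of the splitting of a cost functional into a Bregman part and a Taylor part, which Bredies and Lorenz \cite[Lemma 2]{BL} use to study iterative thresholding. They start from a known minimizer and deduce from its optimality condition that the Bregman part is non-negative. We argue in the opposite direction: non-negativity is read off from the criteria, and minimality and both halves of the uniqueness statement are then obtained together. Our contribution is this shorter proof, not a new recovery criterion.

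Sections \ref{sec:motivation} and \ref{sec:discretization} give background only. The proof of the main theorem consists of Lemma \ref{lem} and one paragraph of section \ref{sec:regularized}. Section \ref{sec:examples} contains three small examples.

\section{Motivation}\label{sec:motivation}
The idea is visible for a single unknown. If $0<\alpha<x^*$, then
\[
 \tfrac12(x-x^*)^2+\alpha|x|
 =\tfrac12\bigl(x-(x^*-\alpha)\bigr)^2+\alpha\bigl(|x|-x\bigr)+\text{constant}.
\]
The first two terms on the right are non-negative, and both vanish at $x^*-\alpha$. This is the familiar soft-thresholding formula, obtained by moving the linear function $\alpha x$ from the penalty into the square. The two criteria in \cite{EN} supply a linear function which does the same job in $\Rn$.

\section{Discretization}\label{sec:discretization}
In \cite{EN} the source term is written as $f_h=\sum_{j=1}^n x_j\psi_j$, where each $\psi_j$ is a finite element basis function minus its mean. The forward matrix $\AAA\in\mathbb{R}^{m\times n}$ sends the coefficient vector $\xx$ to the boundary nodal values of the finite element solution of \eqref{eq:pde}. The origin of $\AAA$ plays no role below.

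\section{Analysis}\label{sec:analysis}
Let $\AAA$ be a real $m\times n$ matrix with null space $\NN(\AAA)$, and let $\PP=\AAA^\dagger\AAA$ be the orthogonal projection onto $\NN(\AAA)^\perp$. Thus
\begin{equation}\label{eq:P}
 \PP^T=\PP=\PP^2, \qquad \NN(\PP)=\NN(\AAA).
\end{equation}
As in \cite{EN}, the weights $w_i=\|\PP\ee_i\|_2$ are assumed to be positive, where $\ee_1,\dots,\ee_n$ is the standard basis, and $\WW=\mathrm{diag}(w_1,\dots,w_n)$.

Fix the true configuration $\xx^*\in\Rn$, and write $\JJ=\supp(\xx^*)$ and $\JJ^c$ for its complement. We say that $\AAA$ is \emph{injective on $\JJ$} if no non-zero vector in $\NN(\AAA)$ is supported in $\JJ$. With $\sgn(0)=0$, define
\begin{align*}
 \KK&=\bigl\{\xx\in\Rn : \sgn(x_i)\in\{0,\sgn(x_i^*)\} \text{ for all } i\bigr\},\\
 \Sol(\yy)&=\{\xx\in\KK : \AAA\xx=\AAA\yy\}.
\end{align*}
A member of $\KK$ has sources only where $\xx^*$ has sources, and sinks only where $\xx^*$ has sinks. In particular, it is supported in $\JJ$.

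\begin{lemma}\label{lem}
\textnormal{(a)} Suppose that $\pp\in\Rn$ satisfies
\begin{equation}\label{eq:cert}
 p_i=w_i\sgn(x_i^*) \quad \forall i\in\JJ, \qquad |p_i|<w_i \quad \forall i\in\JJ^c.
\end{equation}
Then $\|\WW\xx\|_1-\pp\cdot\xx\ge0$ for all $\xx$, with equality if and only if $\xx\in\KK$.

\textnormal{(b)} Suppose that $\sgn(y_i)=\sgn(x_i^*)$ for all $i$. Then $\Sol(\yy)=\{\yy\}$ if and only if $\AAA$ is injective on $\JJ$.
\end{lemma}
\begin{proof}
(a) Each term of $\sum_i(w_i|x_i|-p_ix_i)$ is non-negative. For $i\in\JJ$ it vanishes exactly when $x_i$ is zero or has the sign of $x_i^*$, and for $i\in\JJ^c$ exactly when $x_i=0$.

(b) Clearly $\yy\in\Sol(\yy)$. If $\xx\in\Sol(\yy)$, then $\xx-\yy$ lies in $\NN(\AAA)$ and is supported in $\JJ$. Conversely, if $\qq\in\NN(\AAA)$ is supported in $\JJ$, then $\yy+t\qq\in\Sol(\yy)$ for small $t>0$, because $y_j\neq0$ for all $j\in\JJ$.
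\end{proof}

\subsection{Basis pursuit}
The lemma immediately gives Theorems 4.1, 4.3 and 4.4 of \cite{EN}, which concern support, signs and uniqueness. We state them as one result. It is not needed for the regularized problem.

\begin{theorem}[All solutions of the basis pursuit problem]
Suppose that, for some $\cc\in\Rn$, the number $w_i^{-1}\PP\ee_i\cdot\cc$ equals $\sgn(x_i^*)$ for $i\in\JJ$ and lies in $(-1,1)$ for $i\in\JJ^c$. Then the solution set of
\[
 \min_{\xx}\|\WW\xx\|_1 \quad\textnormal{subject to}\quad \AAA\xx=\AAA\xx^*
\]
is $\Sol(\xx^*)$. It equals $\{\xx^*\}$ if and only if $\AAA$ is injective on $\JJ$.
\end{theorem}
\begin{proof}
The vector $\pp=\PP\cc$ satisfies \eqref{eq:cert}, and $\pp\cdot\xx=\cc\cdot\PP\xx$ is constant on the feasible set. We may therefore minimize $\|\WW\xx\|_1-\pp\cdot\xx$ instead. Since $\xx^*\in\KK$ is feasible, both claims follow from Lemma \ref{lem}.
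\end{proof}

\subsection{Regularized problems}\label{sec:regularized}
For $\alpha>0$ and exact data, the regularized problem of \cite{EN} is
\begin{equation}\label{eq:reg}
 \min_{\xx\in\Rn}\TT(\xx), \qquad
 \TT(\xx)=\tfrac12\|\PP\xx-\PP\xx^*\|_2^2+\alpha\|\WW\xx\|_1.
\end{equation}

\begin{theorem}[The recovery criteria of Elvetun and Nielsen]\label{thm:main}
Suppose that $\av=\sum_{j\in\JJ}a_j\ee_j$ satisfies
\begin{align}
 [\WW^{-1}\PP\av]_i&=\sgn(x_i^*) \quad \forall i\in\JJ, \tag{C.1}\label{C1}\\
 [\WW^{-1}\PP\av]_i&\in(-1,1) \quad \forall i\in\JJ^c, \tag{C.2}\label{C2}
\end{align}
and that $\alpha>0$ satisfies
\begin{equation}\label{eq:sign}
 \sgn(x_j^*-\alpha a_j)=\sgn(x_j^*) \quad \forall j\in\JJ.
\end{equation}
Then $\yy_\alpha^*=\xx^*-\alpha\av$ solves \eqref{eq:reg}. It is the only solution if and only if $\AAA$ is injective on $\JJ$.
\end{theorem}

\begin{remark}
The proof identifies the whole solution set as $\Sol(\yy_\alpha^*)$. So even when uniqueness fails, no solution contains a spurious source or sink, or one of the wrong sign.
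\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The criteria \eqref{C1} and \eqref{C2} say that $\pp=\PP\av$ satisfies \eqref{eq:cert}. Since $\PP(\xx-\yy_\alpha^*)=\PP(\xx-\xx^*)+\alpha\pp$ and $\PP^T\pp=\pp$,
\[
 \tfrac12\|\PP(\xx-\yy_\alpha^*)\|_2^2
 =\tfrac12\|\PP(\xx-\xx^*)\|_2^2+\alpha\,\pp\cdot(\xx-\xx^*)+\tfrac12\alpha^2\|\pp\|_2^2 .
\]
Hence, with the constant $C=\alpha\,\pp\cdot\xx^*-\tfrac12\alpha^2\|\pp\|_2^2$,
\begin{equation}\label{eq:square}
 \TT(\xx)-C=\tfrac12\|\PP(\xx-\yy_\alpha^*)\|_2^2+\alpha\bigl(\|\WW\xx\|_1-\pp\cdot\xx\bigr).
\end{equation}
Both terms on the right are non-negative. The first vanishes exactly when $\AAA\xx=\AAA\yy_\alpha^*$, by \eqref{eq:P}, and the second exactly when $\xx\in\KK$, by Lemma \ref{lem}(a). The vector $\yy_\alpha^*$ is zero on $\JJ^c$, so by \eqref{eq:sign} it has the same signs as $\xx^*$, and both terms vanish there. The set of minimizers is therefore $\Sol(\yy_\alpha^*)$, and Lemma \ref{lem}(b) completes the proof.
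\end{proof}

For completeness we also derive the two special cases treated in \cite[section 4.2]{EN}, with the certificate and the reduction that are used for basis pursuit in \cite[section 4.1]{EN}. Both cases assume that no two columns of $\AAA$ are parallel. By \eqref{eq:P} the same then holds for $\PP$, and the Cauchy--Schwarz inequality shows that the entries $P_{ij}=\PP\ee_i\cdot\PP\ee_j$ of $\PP$ satisfy
\begin{equation}\label{eq:CS}
 P_{ii}=w_i^2, \qquad |P_{ij}|<w_iw_j \quad (i\ne j).
\end{equation}

\begin{corollary}[Projections with disjoint supports]\label{cor:disjoint}
Suppose that no two columns of $\AAA$ are parallel and that the vectors $\PP\ee_j$, $j\in\JJ$, have pairwise disjoint supports. Then \eqref{C1} and \eqref{C2} hold with $a_j=\sgn(x_j^*)/w_j$, and $\xx^*-\alpha\av$ is the unique solution of \eqref{eq:reg} whenever $0<\alpha<\min_{j\in\JJ}w_j|x_j^*|$.
\end{corollary}
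\begin{proof}
The sum
\[
 [\WW^{-1}\PP\av]_i=\sum_{j\in\JJ}\sgn(x_j^*)\frac{P_{ij}}{w_iw_j}
\]
has at most one non-zero term. By \eqref{eq:CS} it equals $\sgn(x_i^*)$ for $i\in\JJ$ and lies in $(-1,1)$ for $i\in\JJ^c$. The bound on $\alpha$ is \eqref{eq:sign}. Finally, non-zero vectors with disjoint supports are linearly independent, so $\PP$, and hence $\AAA$, is injective on $\JJ$.
\end{proof}

\begin{corollary}[At most one source or sink outside $\NN(\AAA)^\perp$]
Suppose that no two columns of $\AAA$ are parallel and that $\ee_j\in\NN(\AAA)^\perp$ for all but at most one $j\in\JJ$. Then the conclusions of Corollary \ref{cor:disjoint} hold.
\end{corollary}
\begin{proof}
Of two distinct indices $j,k\in\JJ$, at least one, say $j$, has $\PP\ee_j=\ee_j$. Then $[\PP\ee_k]_j=[\PP\ee_j]_k=0$, so $\PP\ee_j$ and $\PP\ee_k$ have disjoint supports.
\end{proof}

\section{Examples}\label{sec:examples}
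The following cases can be checked by hand. Let $n=4$, and let $\NN(\AAA)$ be spanned by $\one=(1,1,1,1)^T$. Then $\PP$ subtracts the mean, and every weight equals $w=\sqrt3/2$.

\subsection{Example 1: A unique solution}
For $\xx^*=(1,-1,0,0)^T$ both criteria hold with $\av=\PP\av=w\xx^*$, and $\AAA$ is injective on $\JJ$. If $0<\alpha<1/w$, the only solution of \eqref{eq:reg} is $(1-\alpha w)\xx^*$.

\subsection{Example 2: A segment of solutions}
For $\xx^*=(1,1,-1,-1)^T$ the criteria again hold with $\av=w\xx^*$, but $\one$ is now supported in $\JJ$. If $0<\alpha<1/w$, the solutions are
\[
 (1-\alpha w)\xx^*+t\one, \qquad |t|\le1-\alpha w.
\]
Both alternatives in Theorem \ref{thm:main} therefore occur.

\subsection{Example 3: The interval in (C.2) must be open}
For $\xx^*=(1,1,0,0)^T$ and $\av=2w\xx^*$ we find $\WW^{-1}\PP\av=(1,1,-1,-1)^T$. Thus \eqref{C1} holds, while \eqref{C2} holds only with the closed interval. The two terms in \eqref{eq:square} are still non-negative, and for $0<\alpha<1/(2w)$ both vanish at
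\[
 (1-2\alpha w)\xx^*-t\one, \qquad 0\le t\le1-2\alpha w.
\]
Uniqueness fails although $\AAA$ is injective on $\JJ$.

\end{document}
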